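# The Complexity of Optimizing Batch Linear Queries under Exact Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix mechanism and the low-rank mechanism answer a batch of linear queries by writing the workload as $W=BL$, adding Laplace noise to the answers to $L$, and recombining them with $B$. Their accuracy depends on the choice of decomposition. To our knowledge, it has remained open since the matrix mechanism was introduced whether an optimal or nearly optimal decomposition can be found efficiently. We prove that computing the optimal error is NP-hard. Our main result is that, for $m$ queries and any constant $c<1$, no polynomial-time algorithm approximates it within a factor $2^{(\log m)^c}$, unless 3-SAT with $N$ clauses has a randomized algorithm with running time $2^{N^{1-\Omega(1)}}$. We also give a polynomial-time algorithm with approximation ratio $O(\min\{s^{2/3},n^{1/3}\}\log^2 n)$ for workloads of rank $s$ over $n$ unit counts. The standard $\mathcal L_2$ relaxation guarantees ratio $s$.

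## 1. Introduction

Differential privacy [Dwork et al. 2006] protects individual records by adding random noise to published statistics. When many linear queries are posed together, the error depends on where the noise is added.

Consider six unit counts and the two queries
$$q_1=x_1+x_2+x_3+x_4,\qquad q_2=x_3+x_4+x_5+x_6 .$$
Under $\epsilon$-differential privacy, adding Laplace noise to the six counts gives total squared error $16/\epsilon^2$. Adding it to the two results gives the same error. Perturbing the three sums $x_1+x_2$, $x_3+x_4$ and $x_5+x_6$ instead gives $8/\epsilon^2$. This better strategy uses more queries than the workload has, and none of them lies in the span of the workload.

Li et al. [2010] posed the problem of finding the best strategy for an arbitrary workload. Yuan et al. [2015] recast it as a matrix decomposition problem, which defines the *low-rank mechanism* (LRM), and gave a local solver that performs well in experiments. Under $(\epsilon,\delta)$-differential privacy with Gaussian noise, the corresponding problem is a semidefinite program. Under $\epsilon$-differential privacy, we know of no earlier hardness result, and of no general approximation guarantee beyond those of the naive strategies and the $\mathcal L_2$ relaxation.

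We show that no efficient solver can be nearly optimal on every workload, and we improve the guarantee that an efficient solver can give.

- **Exact optimization is NP-hard** (Theorem 4.3). This holds even when the number of intermediate queries exceeds the rank of the workload by one.
- **Approximation within almost polynomial factors is hard** (Theorem 5.8 and Corollary 5.9). Under the randomized Almost Exponential Time Hypothesis, no polynomial-time algorithm achieves ratio $2^{(\log m)^c}$ for any $c<1$. This also holds for the setting recommended by Yuan et al., in which the number of intermediate queries is $1.2$ times the rank.
- **Ratio $O(\min\{s^{2/3},n^{1/3}\}\log^2 n)$ is achievable** (Theorem 6.3). The comparison is with the best decomposition of any size.

Section 2 discusses earlier work, and Section 3 fixes the definitions and tools. Sections 4 and 5 prove the hardness results. Section 6 presents the algorithm, and Section 7 lists the remaining questions.

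## 2. Related Work

Section 2.1 covers strategy optimization. Section 2.2 covers neighboring problems and the sources of our techniques.

### 2.1 Matrix Mechanism and Low-Rank Mechanism

Li et al. [2010] express the optimal strategy as a rank-constrained semidefinite program, without a bound on the time needed to solve it. They also propose replacing $\mathcal L_1$ sensitivity by $\mathcal L_2$ sensitivity. The relaxed problem is convex [Yuan et al. 2016; Edmonds et al. 2020]. It has an optimal solution with $s$ intermediate queries, so by the Cauchy–Schwarz inequality it approximates the original problem within a factor $s$.

Yuan et al. [2015] attack the $\mathcal L_1$ problem directly and analyze convergence to stationary points. McKenna et al. [2021] optimize over parameterized families of strategies. Neither approach bounds the ratio to the optimum on general workloads.

Mechanisms based on sampling from convex bodies are within polylogarithmic factors of the best $\epsilon$-differentially private mechanism [Hardt and Talwar 2010; Bhaskara et al. 2012]. They do not produce a decomposition. Our lower bounds concern finding or evaluating the best decomposition, and do not restrict such mechanisms.

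### 2.2 Related Problems and Techniques

A decomposition encloses the columns of $W$ in a polytope with few, short vertices. Its cost thus resembles the vertex index of Bezdek and Litvak [2007]. It also resembles dictionary learning, for which Bhaskara and Tai [2019] give worst-case bicriteria algorithms that leave a residual error.

The closest hardness results concern optimization over product states [Aaronson et al. 2009; Harrow and Montanaro 2013] and the $2\to4$ norm [Barak et al. 2012]; see Hopkins and Tiegel [2026] for recent algorithms. From that line we borrow symmetric tensors, the birthday paradox and Gaussian product vectors. Manurangsi [2017] combined the birthday paradox with extremal graph theory to obtain an almost polynomial gap for densest subgraph.

Those problems ask for a single good vector or subgraph. Here one good intermediate query is useless, because good queries must account for the whole workload. We handle this with zero-knowledge masking, as Feige and Kilian [1998] did in passing from independent sets to colorings. Our masking uses additive shares in the manner of Ishai et al. [2003], together with Tseitin's parity equations. We also use the consistency graph of Feige et al. [1996], Maurey's sampling argument, and ridge leverage sampling [Alaoui and Mahoney 2015].

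## 3. Preliminaries

Table I lists the main notation. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a random scalar or vector $X$, we write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $W$, $w_j$ | $m\times n$ workload matrix and its $j$-th column |
| $s$ | rank of $W$ |
| $B$, $L$ | decomposition $W=BL$ |
| $r$ | number of intermediate queries (rows of $L$) |
| $\Phi(B)$ | sum of the squared entries of $B$ |
| $\Delta(L)$, $\bar\Delta(L)$ | maximum and mean $\mathcal L_1$ norm of the columns of $L$ |

### 3.1 The Low-Rank Mechanism and Naive Solutions

Given the vector $x$ of unit counts, LRM releases $B(Lx+z)$, where $z$ has independent Laplace entries of scale $\Delta(L)/\epsilon$. This is $\epsilon$-differentially private and has expected squared error $2\Phi(B)\Delta(L)^2/\epsilon^2$ [Yuan et al. 2015].

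We call $\Phi(B)\Delta(L)^2$ the *cost* of the decomposition and $\Phi(B)\bar\Delta(L)^2$ its *average cost*. Define
$$\mathrm{OPT}(W)=\inf\{\Phi(B)\Delta(L)^2: W=BL\},$$
where $r$ is unrestricted. The matrix mechanism has the same optimum, since it chooses the best $B$ for a given $L$. By rescaling we may assume $\Delta(L)=1$. Every $w_j$ then lies in the symmetric convex hull of the columns of $B$.

There are two naive decompositions. *Noise on data* (NOD) takes $L=I$, and has cost and average cost $\|W\|_F^2$. *Noise on results* (NOR) takes $B=I$. It has cost at most $m^2\max_j\|w_j\|^2$ and average cost at most $m^2\|W\|_F^2/n$.

**Lemma 3.1 (Combining decompositions).** *Suppose $W_1,\dots,W_k$ have decompositions of costs $c_1,\dots,c_k$.*

1. *If the $W_i$ have equal dimensions, we can construct a decomposition of $\sum_iW_i$ of cost at most $(\sum_ic_i^{1/3})^3$. The same holds for average costs.*
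2. *If they have equally many rows, we can construct a decomposition of $[W_1\ \cdots\ W_k]$ of cost at most $\sum_ic_i$.*

*Moreover, deleting columns or multiplying on the left by a matrix of norm at most one does not increase $\mathrm{OPT}$.*

*Proof.* Discard zero matrices. For (1), rescale so that $\Delta(L_i)=\Phi(B_i)=c_i^{1/3}$, place the $B_i$ side by side, and stack the $L_i$. The argument for $\bar\Delta$ is identical. For (2), rescale so that $\Delta(L_i)=1$ and arrange the $L_i$ block-diagonally. For the last claim, apply the operation to $L$ or to $B$, respectively. ∎

### 3.2 Complexity Assumption

An algorithm *approximates OPT within $\alpha$* if, with probability at least $2/3$, it returns a number between $\mathrm{OPT}(W)$ and $\alpha\,\mathrm{OPT}(W)$. A solver that finds a decomposition of cost at most $\alpha\,\mathrm{OPT}(W)$ yields such an algorithm.

For $0<a<1$, let $\mathsf H(a)$ be the statement that 3-SAT with $N$ clauses has no bounded-error randomized algorithm running in time $O(2^{N^a})$. The randomized *Almost Exponential Time Hypothesis* (Almost ETH) asserts $\mathsf H(a)$ for every $a<1$; see Karthik and Minzer [2026] for the deterministic version. We do not use the stronger Exponential Time Hypothesis, whose refutation was announced in 2026 (see MIT Hardness Group et al. [2026]).

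### 3.3 Probabilistic Tools

Let $p\ge2$ be an even integer. We use four standard inequalities.

First, for a standard Gaussian vector $\gamma$ and a matrix $U$,
$$\|U^T\gamma\|_{L^p}^2\le\|U\|_F^2+p\|U\|^2. \tag{1}$$
Indeed, for $Z=\|U^T\gamma\|^2$, integration by parts gives $\mathbb EZ^{i+1}\le(\|U\|_F^2+2i\|U\|^2)\,\mathbb EZ^i$.

Second, for i.i.d. random vectors $Y_1,\dots,Y_r$, symmetrization and the Khintchine inequality give
$$\Big\|\frac1r\sum_iY_i-\mathbb EY_1\Big\|_{L^p}\le2\sqrt{\frac pr}\,\Big\|\frac1r\sum_i\|Y_i\|^2\Big\|_{L^{p/2}}^{1/2}\le2\sqrt{\frac pr}\,\|Y_1\|_{L^p}. \tag{2}$$

Third, let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $w_1,\dots,w_n$ be independent copies of $w$. Symmetrization and contraction give
$$\mathbb E\sup_{\|u\|\le1}\Big(\frac1n\sum_j\psi(\langle u,w_j\rangle)-\mathbb E\psi(\langle u,w\rangle)\Big)\le2\sqrt{\mathbb E\|w\|^2/n}. \tag{3}$$
For the tools behind (2) and (3), see Ledoux and Talagrand [1991].

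Fourth, let $X_j$ be independent positive semidefinite $n\times n$ matrices with $\|X_j\|\le R$ and $\sum_j\mathbb EX_j=I$. The matrix Chernoff bound [Tropp 2012] gives
$$\Pr\Big(\sum_jX_j\not\succeq I/2\Big)\le ne^{-1/(8R)}. \tag{4}$$

## 4. Hardness of Finding the Optimal Workload Decomposition

This section reduces from MAX-CUT. The workload consists of an identity matrix and a few short columns lying just outside the unit $\mathcal L_1$ ball. These columns can be absorbed almost optimally by one additional intermediate query, whose signs encode a cut.

Let $A$ be the adjacency matrix of a graph on $N\ge2$ vertices, and put
$$\mu=\min_{x\in\{\pm1\}^N}x^TAx .$$
This is a nonpositive integer. It determines the maximum cut, so computing it is NP-hard [Garey et al. 1976]. Set
$$\rho=\frac1{100N^3},\qquad \eta=\frac{\rho}{100N},\qquad \lambda=\frac1{4N},\qquad \tau=\lambda\eta .$$
Let $H$ be the smallest power of two with $H\ge8N/\tau$, and let $h_0,\dots,h_N$ be distinct rows of an $H\times H$ Hadamard matrix.

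Divide $m=100N^3H$ coordinates into $100N^3$ blocks of length $H$, and assign a separate block to each edge. For each vertex $v$, let $\sigma_v\in\{\pm1\}^m$ equal $h_v$ on every block, except that on the block of an edge its two endpoints use $h_0$ and $-h_0$. The matrix $\Sigma=[\sigma_1\ \cdots\ \sigma_N]$ satisfies $\Sigma^T\Sigma=m(I-\rho A)$.

Put $\Gamma=(I-\rho A)^{-1}$. Since $\|A\|\le N$, we have $\|\Gamma\|\le2$ and
$$I+\rho A\preceq\Gamma\preceq I+\rho A+2\rho^2N^2I. \tag{5}$$
The workload is
$$W=\Big[\,I_m\quad \tfrac{1+\tau}{m}\Sigma\,\Big].$$

**Lemma 4.1.** *$W$ has a decomposition with $r=m+1$ and cost at most $m+(N+\rho\mu+\rho/4)/m$.*

*Proof.* Let $x$ attain $\mu$, and put $b=(1+\eta)\Sigma\Gamma x/m$. Then $\Sigma^Tb=(1+\eta)x$ and $\|b\|_\infty\le4N/m$. Hence $\frac{1+\tau}m\sigma_v-\lambda x_vb$ has the same signs as $\sigma_v$. Its $\mathcal L_1$ norm is therefore its inner product with $\sigma_v$, namely
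$$1+\tau-\lambda(1+\eta)=1-\lambda .$$
So $W=[I_m\ b]\,L$ for some $L$ with $\Delta(L)=1$. By (5),
$$m\|b\|^2=(1+\eta)^2x^T\Gamma x\le N+\rho\mu+2\rho^2N^3+6\eta N\le N+\rho\mu+\rho/4 .\qquad∎$$

**Lemma 4.2.** *Every decomposition of $W$ has cost at least $m+(N+\rho\mu-\rho/4)/m$.*

*Proof.* Let $\Delta(L)=1$ and $\Phi(B)=m+X$. We may assume $X\le2N/m\le\tau/4$.

Each unit vector $e_i$ is a column of $W$, so each row of $B$ has an entry of magnitude at least 1. Every row therefore has squared norm at most $1+X$. Its large entry has magnitude at most $1+X/2$, and its other entries have magnitude at most $1/2$. Call a column of $B$ *heavy* if it contains a large entry, and *light* otherwise. The matrix $B'$ of light columns satisfies $\Phi(B')\le X$.

Fix $v$, and let $b$ be a column of $B$ maximizing $|\langle b,\sigma_v\rangle|$. The maximum is at least $1+\tau$, because $\frac{1+\tau}m\sigma_v$ is a column of $W$.

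We claim that $b$ is light. Suppose it has a large entry in row $i$. Write $e_i=\alpha b+(1-|\alpha|)z$, where $|\alpha|\le1$ and $z$ lies in the symmetric convex hull of the other columns. Coordinate $i$ gives
$$1\le|\alpha|(1+X/2)+(1-|\alpha|)/2,$$
so $|\alpha|\ge1-X$. The maximality of $b$ then yields the contradiction
$$1=|\langle e_i,\sigma_v\rangle|\ge(2|\alpha|-1)|\langle b,\sigma_v\rangle|\ge(1-\tau/2)(1+\tau)>1 .$$

Thus every row of $Y=\Sigma^TB'$ has an entry of magnitude at least 1. Choose one in each row. Let $Z$ hold the signs of the chosen entries and be zero elsewhere, and put $f=\|Y-Z\|_F$. Then $\|Y\|_F^2\ge N+f^2$. Also $\mathrm{tr}(Z^TAZ)\ge\mu$, since this trace is the mean of $(Z\xi)^TA(Z\xi)$ over sign vectors $\xi$.

Projecting $B'$ onto the range of $\Sigma$ and using (5), we obtain
$$\begin{aligned}
mX\ \ge\ \mathrm{tr}(Y^T\Gamma Y)\ &\ge\ N+f^2+\rho\mu-2\rho N^{3/2}f-\rho Nf^2\\
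&\ge\ N+\rho\mu-2\rho^2N^3 .
\end{aligned}$$
The last step uses $\rho N\le1/2$ and minimizes over $f$. Finally, $2\rho^2N^3\le\rho/4$. ∎

**Theorem 4.3 (NP-hardness).** *Approximating $\mathrm{OPT}(W)$ within $1+m^{-3}$ is NP-hard. This remains true if $r$ is limited to $s+1$, or to any larger value.*

*Proof.* By the two lemmas, $m(\mathrm{OPT}(W)-m)$ is within $\rho/4$ of $N+\rho\mu$, with or without the limit on $r$. A relative error $m^{-3}$ in $\mathrm{OPT}(W)$ changes this quantity by at most $2/m<\rho/8$. Rounding recovers $\mu$. ∎

## 5. Hardness of Approximating the Optimal Workload Decomposition

This section proves the main result. Section 5.1 turns a formula into a graph, and Section 5.2 builds a random workload with one query for each of many small cliques. Section 5.3 shows that for an unsatisfiable formula, no decomposition improves much on NOR. Section 5.4 shows that a satisfiable formula provides intermediate queries whose weights are products of many independent Gaussians. Such a product has unit variance but exponentially small mean absolute value, which makes the sensitivity small.

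Fix a constant $\theta\in(0,1/2)$ and a 3-CNF formula $\varphi$ with $N$ clauses. Throughout the section, $N$ is sufficiently large in terms of $\theta$. The notation $\tilde O$ hides powers of $\log N$, and all constants may depend on $\theta$.

### 5.1 From Formulas to Graphs

We need a graph in which a random large clique has local statistics that can be computed without knowing a satisfying assignment.

**Lemma 5.1.** *One can construct in polynomial time a graph $G$ whose vertex set $V$ is divided into independent sets $V_1,\dots,V_K$, with $N\le K\le|V|=\tilde O(N)$. For any integer $1\le t\le K/N^\theta$, one can further compute in time $N^{O(t)}$ an integer $D\ge1$ and a family $\mathcal I$ of $t$-subsets of $\{1,\dots,K\}$. They have the following properties.*

1. *$|\mathcal I|\ge\binom Kt/N$. For each $I\in\mathcal I$, exactly $D$ cliques consist of one vertex from each $V_i$ with $i\in I$.*
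2. *If $\varphi$ is unsatisfiable, every clique of $G$ has at most $K/\ln^2N$ vertices.*
3. *If $\varphi$ is satisfiable, there is a random $K$-clique $\mathcal C$ whose restriction to any $I\in\mathcal I$ is uniform over those $D$ cliques.*

*Proof.* The quasi-linear PCP theorem [Dinur 2007], followed by degree reduction [Papadimitriou and Yannakakis 1991], gives in polynomial time a formula $\varphi'$ with between $N$ and $\tilde O(N)$ clauses. Each clause has three distinct variables, and each variable occurs $O(1)$ times. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise every assignment violates at least a fixed positive fraction of its clauses.

*Masking.* Work over $\mathbb F_2$, and let $k=\lceil2/\theta\rceil$. Replace each variable by a sum of $k$ new bits, its *shares*. The indicator that a clause $C$ is violated has the form $(x+c_1)(y+c_2)(z+c_3)$. Absorb each constant into the first share and expand. The indicator becomes $\sum_{h=1}^{k^3}P_{C,h}$, where each term reads one share of each of the three variables.

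Introduce a bit $f_{C,\{h,h'\}}$ for each edge of the complete graph on these $k^3$ terms, and impose the equations
$$\sum_{h'\ne h}f_{C,\{h,h'\}}=P_{C,h}\qquad(h=1,\dots,k^3).$$
On a connected graph, such a system is solvable exactly when the right-hand sides sum to zero. The number of solutions is then independent of the right-hand sides. Consequently, if $\varphi$ is unsatisfiable, every assignment violates at least a constant fraction $\eta>0$ of all the equations.

Call a set of equations *safe* if each variable of $\varphi'$ is involved in fewer than $k$ of them. A *view* of the set is an assignment to the bits it reads that satisfies its equations. A safe set omits an equation of every clause, so each of its equations has an edge bit that no other one reads. Any values of the shares read therefore extend to the same number of views, and the total number of views is a power of two.

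Suppose $\varphi'$ is satisfiable. Split a satisfying assignment into uniformly random shares, and then choose the edge bits uniformly among the solutions. We claim that every safe set sees a uniformly random view.

The shares it reads are uniform, since it misses a share of each variable. Now condition on all shares. Any choice of the edge bits read that satisfies the chosen equations leaves, for each clause, a system on the complete graph of omitted equations. The right-hand sides of that system sum to zero. All such choices thus have equally many extensions, which proves the claim.

*Amplification.* Take an explicit regular expander of constant degree on the set of equations, with nontrivial normalized eigenvalues at most $\eta/2$ in magnitude. For any $\ell$ sets of density at most $1-\eta$, the fraction of $\ell$-vertex walks whose $i$-th vertex lies in the $i$-th set for all $i$ is at most $(1-\eta/2)^{\ell-1}$ [Hoory et al. 2006]. Choose $\ell=O(\log\log N)$ so that this is at most $1/\ln^2N$.

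Make $\ell$ copies of the masked system on disjoint bits. Each walk defines a *test*, which imposes its $i$-th equation on the $i$-th copy. Let $K$ be the number of tests, and let $V_i$ be the set of views of test $i$. Join views of different tests when they agree on their common bits. The size bounds follow from $\ell=O(\log\log N)$. A clique extends to an assignment that passes all of its tests, which proves (2).

*The family $\mathcal I$.* Each variable in each copy is involved in $\tilde O(1)$ tests. For a random set of $t$ tests, the probability that the equations in some copy are not safe is at most $\tilde O(N)(t/K)^k=o(1)$.

For a set of tests that is safe in every copy, the cliques in (1) are exactly its joint views. Their number is a power of two with exponent $O(\ell t)=o(N)$. Let $D$ be the most frequent value, and let $\mathcal I$ consist of the safe sets with that value. This proves (1). Drawing the random solution above independently in each copy proves (3). ∎

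### 5.2 Workload Construction

Set
$$\beta=\lceil N^\theta\rceil,\quad T=\Big\lfloor\frac K{400\beta^2}\Big\rfloor,\quad t=2T\beta,\quad \kappa=e^{T/100},\quad p=2\beta\lceil\ln^2N\rceil .$$
Then $t\le K/(200\beta)$, so Lemma 5.1 applies. Also $T=\Omega(N^{1-2\theta})$, so $\kappa$ exceeds every fixed power of $N$.

Let $\mathcal S$ be the family of all cliques counted in Lemma 5.1(1), and put $m=|\mathcal S|=D|\mathcal I|$. From $\binom Kt/N\le m\le|V|^t$ we obtain
$$2T\beta\le\ln m\le4T\beta\ln N,\qquad m\ge\kappa^{100},\qquad \kappa^p\ge m^{10}. \tag{6}$$
By Markov's inequality, every random scalar or vector $X$ satisfies
$$\Pr\big(\|X\|>\kappa\|X\|_{L^p}\big)\le m^{-10}. \tag{7}$$

Put $\beta_0=t/2$ and $\beta_1=\dots=\beta_T=\beta$. These numbers sum to $t$. For $0\le l\le T$, let $\gamma_l$ be a standard Gaussian vector indexed by the $\beta_l$-subsets of $V$, with all $\gamma_l$ independent. Define a random vector $w=w(\gamma)\in\mathbb R^{\mathcal S}$ by
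$$w(S)=\frac1{\sqrt J}\sum_{(A_0,\dots,A_T)}\ \prod_{l=0}^T\gamma_l(A_l),\qquad J=\frac{t!}{\prod_l\beta_l!}. \tag{8}$$
The sum runs over the $J$ ordered partitions of $S$ with $|A_l|=\beta_l$. Distinct monomials are orthonormal, so $\mathbb Eww^T=I$.

The workload $W$ has $n=m^6$ columns, which are independent copies of $w$.

### 5.3 Error Lower Bound for Unsatisfiable Formulas

The key step is a spectral relative of Turán's theorem. If a graph has no large clique, then no function supported on its cliques is close to a product.

**Lemma 5.2 (Spectral bound).** *Let $G$ have clique number $\omega$, and let $1\le a\le b$. Let $u$ be a function on the $(a+b)$-subsets of $V$ that vanishes outside cliques. Define a matrix $U$, with rows indexed by $a$-subsets and columns by $b$-subsets, by*
$$U(A,F)=\binom{a+b}a^{-1/2}u(A\cup F)$$
*when $A\cap F=\emptyset$, and by zero otherwise. Then $\|U\|_F=\|u\|$ and*
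$$\|U\|^2\le e^{-ab/(4\omega)}\|u\|^2 .$$

*Proof.* The Frobenius identity is immediate. Fix $b$. For $0\le a\le b$, let $h_a$ be the maximum of $(x^TUy)^2$ over unit vectors $u,x,y$, with $h_a=0$ if there is no $(a+b)$-clique. Since $h_0\le1$, it suffices to show that $h_a\le(1-b/(4\omega))h_{a-1}$ whenever $a\ge1$ and $h_a>0$.

The trilinear form $x^TUy$ has nonnegative coefficients, so we may take nonnegative maximizers $u,x,y$. Its gradients in $u$ and $y$ are then $\sqrt{h_a}\,u$ and $\sqrt{h_a}\,y$. Draw $(A,F)$ with probability $x(A)U(A,F)y(F)/\sqrt{h_a}$. The gradient identities say that $A\cup F$ has distribution $u^2$ and $F$ has distribution $y^2$. In particular, $F$ is always a clique.

For $v\in V$, define $u_v(S)=u(S\cup\{v\})$ and $x_v(A)=x(A\cup\{v\})$ on sets not containing $v$, and set both to zero on other sets. Let $y_v$ be the restriction of $y$ to subsets of the neighborhood of $v$. Summing over disjoint sets,
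$$\sum_{A,F}u(A\cup F)x(A)y(F)=\frac1a\sum_v\sum_{A',F}u_v(A'\cup F)x_v(A')y_v(F).$$
The inner sum on the right is at most $\big(\binom{a+b-1}{a-1}h_{a-1}\big)^{1/2}\|u_v\|\|x_v\|\|y_v\|$. Since $\sum_v\|x_v\|^2=a$, the Cauchy–Schwarz inequality gives
$$h_a\le h_{a-1}\sum_v\pi(v)\|y_v\|^2,\qquad \pi(v)=\frac{\|u_v\|^2}{a+b}. \tag{9}$$
Here $\pi$ is a probability distribution, and
$$\pi(v)=\frac{\Pr(v\in A\cup F)}{a+b}\ge\frac{\Pr(v\in F)}{2b}.$$

Draw $F$ and $F'$ independently from $y^2$. Let $f$ be the probability that a uniform vertex of $F$ fails to be adjacent to every vertex of $F'$. The lower bound on $\pi$ gives $\sum_v\pi(v)(1-\|y_v\|^2)\ge f/2$.

It remains to bound $f$ from below. Draw $F_1,\dots,F_j$ independently from $y^2$, and keep a vertex of $F_i$ if it is adjacent to all vertices of the earlier sets. The kept vertices form a clique. Taking its expected size,
$$\omega\ge bj\big(1-(j-1)f/2\big)\qquad\text{for every }j .$$
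Hence $f>0$, and $j=\lceil1/f\rceil$ yields $f\ge b/(2\omega)$. Substituting in (9) completes the proof. ∎

**Lemma 5.3.** *If $\varphi$ is unsatisfiable, then $\|\langle u,w\rangle\|_{L^p}\le\kappa\|u\|$ for all $u\in\mathbb R^{\mathcal S}$.*

*Proof.* Put $\delta=\exp(-\beta t/(8\omega))$. Since $\beta t\ge K/400$ and $\omega\le K/\ln^2N$, we have $p\delta=o(1)$.

For a function $u$ on cliques of size $t/2+l\beta$, let $X_l(u)$ be its inner product with the analogue of (8) that uses only $\gamma_0,\dots,\gamma_l$. The variable $X_0(u)$ is Gaussian, so $\|X_0(u)\|_{L^p}^2\le p\|u\|^2$.

For $l\ge1$ we have $X_l(u)=X_{l-1}(U^T\gamma_l)$, where $U$ is the matrix of Lemma 5.2 with $a=\beta$ and $b=t/2+(l-1)\beta$. The function $U^T\gamma_l$ again vanishes outside cliques. By (1) and Lemma 5.2,
$$\|U^T\gamma_l\|_{L^p}^2\le(1+p\delta)\|u\|^2 .$$
Conditioning on $\gamma_l$ and inducting on $l$ gives $\|X_T(u)\|_{L^p}^2\le p(1+p\delta)^T\|u\|^2\le\kappa^2\|u\|^2$. ∎

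This moment bound rules out all cheap decompositions, including those whose intermediate queries lie outside the row space of $W$.

**Lemma 5.4 (Error lower bound).** *If $\varphi$ is unsatisfiable, then $\mathrm{OPT}(W)\ge m^3\kappa^{-5}$ with probability $1-o(1)$.*

*Proof.* Let $\psi(z)=(|z|-\kappa^2)_+$. With probability $1-o(1)$, the following hold:

- (a) $\|w_j\|\le m$ for every $j$.
- (b) $\frac1n\sum_jw_jw_j^T\succeq I/2$.
- (c) $\frac1n\sum_j\psi(\langle u,w_j\rangle)\le m^{-2}$ for every unit vector $u$.

Indeed, Lemma 5.3 implies $\|w\|_{L^p}\le\kappa\sqrt m$, so (a) follows from (7). The expected squared Frobenius distance from the matrix in (b) to $I$ is at most $m^2\kappa^4/n=o(1)$. For (c), we have $\mathbb E\psi(\langle u,w\rangle)\le\kappa^{2-p}\le m^{-9}$. The supremum in (3) is nonnegative and has expectation at most $2m^{-5/2}$, so Markov's inequality applies.

Assume (a)–(c), and suppose $W=BL$ with $\Delta(L)=1$ and $\Phi(B)\le m^3\kappa^{-5}$. At most $64m/\kappa\le m/2$ columns of $B$ have norm exceeding $m/(8\kappa^2)$. Let $P$ project onto their orthogonal complement, and let $c_i$ be the columns of $PB$. Then $\|c_i\|\le m/(8\kappa^2)$ for all $i$, and
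$$\|Pw_j\|^2=\sum_iL_{ij}\langle c_i,w_j\rangle\le\frac m8+\sum_i\Big(|\langle c_i,w_j\rangle|-\frac m8\Big)_+ .$$
By (a), terms with $\|c_i\|\le1/8$ vanish. Each remaining term is at most $\|c_i\|\,\psi(\langle c_i/\|c_i\|,w_j\rangle)$, and for such a term $\|c_i\|\le8\|c_i\|^2$. Averaging over $j$ and using (b) and (c), we get
$$\frac m4\le\frac m8+\frac{8\Phi(B)}{m^2}\le\frac m8+\frac{8m}{\kappa^5},$$
a contradiction. ∎

### 5.4 Error Upper Bound for Satisfiable Formulas

Assume that $\varphi$ is satisfiable. Let $\alpha=(\mathcal C,\sigma)$, where $\mathcal C$ is the random clique of Lemma 5.1 and $\sigma\in\{\pm1\}^V$ is uniform and independent of it. Write $\sigma_A=\prod_{v\in A}\sigma_v$, and define
$$z_{\alpha,l}=\binom K{\beta_l}^{-1/2}\sum_{A\subseteq\mathcal C,\ |A|=\beta_l}\sigma_A\gamma_l(A),\qquad g_\alpha=\prod_{l=0}^Tz_{\alpha,l}.$$
For fixed $\alpha$, the factors of $g_\alpha$ are independent standard Gaussians. The functions $g_\alpha$ will be our intermediate queries. We first show that they account for the whole workload.

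**Lemma 5.5.** *There are vectors $b_\alpha\in\mathbb R^{\mathcal S}$ with $\|b_\alpha\|\le m\kappa$ such that $w(\gamma)=\mathbb E_\alpha[b_\alpha g_\alpha(\gamma)]$ for every $\gamma$.*

*Proof.* Put $q=J/\prod_l\binom K{\beta_l}$. Let $b_\alpha(S)=Dq^{-1/2}\sigma_S$ if $S\subseteq\mathcal C$, and $b_\alpha(S)=0$ otherwise.

Since the $\beta_l$ sum to $|S|$, the mean of $\sigma_S\prod_l\sigma_{A_l}$ is 1 if the $A_l$ partition $S$, and 0 otherwise. Thus $\mathbb E_\sigma[\sigma_Sg_\alpha]=\sqrt q\,w(S)$ whenever $S\subseteq\mathcal C$. This event has probability $1/D$, which proves the identity.

For the norm, observe that
$$q\binom Kt\ge\prod_{i<t}\Big(1-\frac iK\Big)\ge e^{-t^2/K}\ge\frac1\kappa .$$
The clique $\mathcal C$ contains exactly $|\mathcal I|$ members of $\mathcal S$. Hence
$$\|b_\alpha\|^2=\frac{D^2|\mathcal I|}q=\frac{m^2}{q|\mathcal I|}\le m^2N\kappa\le m^2\kappa^2.\qquad∎$$

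Draw $r=\lceil m\kappa^{20}\rceil$ independent copies $\alpha_1,\dots,\alpha_r$ of $\alpha$. For $k\in\{1,2\}$, put $G_k=\frac1r\sum_i|g_{\alpha_i}|^k$. Sensitivity is a maximum over all columns, so we need high moments of these averages.

**Lemma 5.6.** *Over the joint randomness of $\gamma$ and the $\alpha_i$, we have $\|G_1\|_{L^p}\le\kappa^{-21}$ and $\|G_2\|_{L^p}\le\kappa$.*

*Proof.* Let $\bar G_k=\mathbb E_\alpha|g_\alpha|^k$, a function of $\gamma$. Since $\big\||g_\alpha|^k\big\|_{L^p}\le(2p)^{T+1}$, applying (2) conditionally on $\gamma$ gives
$$\|G_k-\bar G_k\|_{L^p}\le2\sqrt{p/r}\,(2p)^{T+1}\le\kappa^{-30}.$$
The last step uses $\ln r\ge2T\beta$. It remains to estimate
$$\mathbb E\bar G_k^{\,p}=\mathbb E_{\alpha_1,\dots,\alpha_p}\prod_{l=0}^T\mathbb E_{\gamma_l}\prod_{i=1}^p|z_{\alpha_i,l}|^k. \tag{10}$$

Consider independent $\alpha=(\mathcal C,\sigma)$ and $\alpha'=(\mathcal C',\sigma')$, and put $\xi_v=\sigma_v\sigma'_v$ for $v\in\mathcal C\cap\mathcal C'$. Call the pair *balanced* if $|\sum_v\xi_v|\le K/10$. By Hoeffding's inequality, this fails with probability at most $2e^{-K/200}$.

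With $b=\beta_l$, the covariance of $z_{\alpha,l}$ and $z_{\alpha',l}$ is the coefficient of $y^b$ in $\prod_v(1+\xi_vy)$, divided by $\binom Kb$. For complex $y$ we have $|1+\xi_vy|\le\exp(\xi_v\operatorname{Re}y+|y|^2/2)$. Apply Cauchy's estimate on the circle $|y|=10b/K$, and use $\binom Kb\ge(K/b)^b$ and $b\le K/100$. For a balanced pair, the covariance has magnitude at most
$$\big(e^{1+50b/K}/10\big)^b\le2^{-b}\le2^{-\beta}.$$

Suppose all pairs among $\alpha_1,\dots,\alpha_p$ are balanced. The covariance matrix of $(z_{\alpha_i,l})_{i\le p}$ then has eigenvalues in $[1-\zeta,1+\zeta]$, where $\zeta=p2^{-\beta}=o(1)$. The density of this vector is at most $\big(\frac{1+\zeta}{1-\zeta}\big)^{p/2}$ times that of $\mathcal N(0,(1+\zeta)I)$. Each of the $T+1$ factors in (10) is therefore at most $(e^{1/400}\mu_k)^p$. Here $\mu_1=\sqrt{2/\pi}$ and $\mu_2=1$ are the absolute moments of a standard Gaussian.

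If some pair is unbalanced, Hölder's inequality bounds each factor by $(2p)^p$. Since $pT=\tilde O(N^{1-\theta})$ and $K\ge N$, this case contributes at most
$$p^2e^{-K/200}(2p)^{p(T+1)}\le\kappa^{-30p}$$
to (10). Altogether,
$$\|G_k\|_{L^p}\le\kappa^{1/2}\mu_k^T+2\kappa^{-30}.$$
The lemma follows because $\mu_1<e^{-0.22}$, so that $\mu_1^T\le\kappa^{-22}$. ∎

**Lemma 5.7 (Error upper bound).** *If $\varphi$ is satisfiable, then with probability $1-o(1)$, $W$ has a decomposition with at most $m^{3/2}$ intermediate queries and cost at most $m^3\kappa^{-13}$.*

*Proof.* Let $\gamma^{(j)}$ be the Gaussian variables that generate $w_j$. Let $B$ have columns $b_{\alpha_i}$, and put $L_{ij}=g_{\alpha_i}(\gamma^{(j)})/r$. Then $\Phi(B)\le2m^3\kappa^{22}$.

Column $j$ of $L$ has $\mathcal L_1$ norm $G_1(\gamma^{(j)})$. Lemma 5.6, (7) and a union bound over the $m^6$ columns give $\Delta(L)\le\kappa^{-20}$ with probability $1-o(1)$. The pair $(B,L)$ then has cost at most $2m^3\kappa^{-18}$.

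Let $R_j$ be the columns of $R=W-BL$. By Lemmas 5.5 and 5.6, and by (2) applied conditionally on $\gamma^{(j)}$,
$$\|R_j\|_{L^p}\le2\sqrt{p/r}\;m\kappa\,\|G_2\|_{L^p}^{1/2}\le2\sqrt{p/r}\;m\kappa^{3/2}.$$
By (7), with probability $1-o(1)$ every column satisfies $\|R_j\|^2\le4pm\kappa^{-15}\le m\kappa^{-14}$. NOR then answers $R$ at cost at most $m^3\kappa^{-14}$.

Lemma 3.1 combines the two parts at cost at most $8m^3\kappa^{-14}\le m^3\kappa^{-13}$, using $r+m\le m^{3/2}$ intermediate queries. ∎

### 5.5 Inapproximability

The two error bounds give a reduction that involves no complexity assumption.

**Theorem 5.8 (Gap reduction).** *Fix $\theta\in(0,1/2)$. A randomized algorithm running in time $\exp(\tilde O(N^{1-\theta}))$ maps a 3-CNF formula $\varphi$ with $N$ clauses to an integer $m\times m^6$ workload $W'$ and a number $Z>0$. With probability $1-o(1)$:*

- *if $\varphi$ is satisfiable, then $\mathrm{OPT}(W')\le Z$;*
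- *if $\varphi$ is unsatisfiable, then $\mathrm{OPT}(W')\ge Z\cdot\exp(\Omega(N^{1-2\theta}))$.*

*Proof.* The numbers of Gaussian variables, workload entries and terms in (8) are all $N^{O(t)}=\exp(\tilde O(N^{1-\theta}))$. Sample the Gaussians with polynomially many bits of precision. With probability $1-o(1)$, this lets us compute an integer matrix $W'$ whose entries differ from those of $mW$ by at most 1.

NOR answers $W'-mW$ at cost at most $m^3$, which is less than $m^5\kappa^{-100}$ by (6). Lemmas 3.1 and 5.7 give $\mathrm{OPT}(W')\le8m^5\kappa^{-13}$ in the satisfiable case. Lemmas 3.1 and 5.4 give $\mathrm{OPT}(W')\ge m^5\kappa^{-5}/8$ in the unsatisfiable case. Take $Z$ to be an integer within a factor two of $m^5\kappa^{-12}$. The gap is at least $\kappa^6=\exp(\Omega(N^{1-2\theta}))$. ∎

**Corollary 5.9 (Inapproximability of LRM).** *The following hold for randomized algorithms, even on integer workloads with $n=m^6$.*

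1. *If $\mathsf H(a)$ holds for some $a>1/2$ and $0<c<2-1/a$, then no polynomial-time algorithm approximates $\mathrm{OPT}$ within $2^{(\log m)^c}$. Under randomized Almost ETH, this applies to every $c<1$.*
2. *Under randomized Almost ETH, for every $\eta\in(0,1)$, no algorithm running in time $2^{(\log m)^{2-\eta}}$ approximates $\mathrm{OPT}$ within a constant factor.*

*Proof.* For (1), choose $\theta\in(1-a,1/2)$ close enough to $1-a$ that $c(1-\theta)<1-2\theta$. Since $\log m=\tilde O(N^{1-\theta})$, the gap of Theorem 5.8 exceeds $2^{(\log m)^c}$. The algorithm would thus decide 3-SAT in time $\exp(\tilde O(N^{1-\theta}))=O(2^{N^a})$. For (2), choose $\theta<1/2$ with $(1-\theta)(2-\eta)<1$ and argue in the same way. ∎

Yuan et al. [2015] restrict $r$ to $1.2s$ and allow a residual of small Frobenius norm. Neither change removes the hardness.

For the first, replace $W'$ by its direct sum with an $m^2\times m^2$ identity matrix. By Lemma 3.1, the lower bound persists and the upper bound grows by at most $m^2$. The rank is now at least $m^2$, while the good decomposition uses at most $m^2+m^{3/2}+m\le1.2m^2$ intermediate queries.

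For the second, NOD answers any residual of Frobenius norm at most $m$ at cost at most $m^2$, which is negligible compared with $Z$.

## 6. Solving for an Approximately Optimal Workload Decomposition

Section 6.1 strengthens the $\mathcal L_2$ relaxation with a constraint that detects $\mathcal L_1$ sensitivity. Section 6.2 rounds its solution on half of the dimensions, and Section 6.3 assembles the full decomposition. We state the algorithm in real arithmetic, allowing eigendecompositions.

### 6.1 Optimization Program Formulation

Let $W$ be a nonzero $d\times n$ matrix with $d\le n$. The $\mathcal L_2$ relaxation optimizes over $M=L^TL$ and bounds only its diagonal. We observe that, once a few intermediate queries are removed, the columns of $M$ also have small $\mathcal L_1$ norm. A second variable $A$ represents this removal. The program, over symmetric matrices $Y$, $A$ and $M$, is
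$$\begin{aligned}
\min\ \mathrm{tr}(Y)\quad\text{s.t.}\quad&\begin{pmatrix}Y&AW\\W^TA&M\end{pmatrix}\succeq0,\qquad 0\preceq A\preceq I,\qquad \mathrm{tr}(A)\ge\frac{3d}4,\\
&M_{jj}\le1\quad\text{and}\quad\sum_i|M_{ij}|\le\frac{4n}d\quad\text{for all }j .
\end{aligned} \tag{11}$$

**Lemma 6.1.** *The value of Program (11) is at most $\mathrm{OPT}(W)$.*

*Proof.* Let $W=BL$ with $\Delta(L)=1$. The absolute entries of $L$ sum to at most $n$, so at most $d/4$ rows have $\mathcal L_1$ norm above $4n/d$. Delete these rows and the matching columns of $B$, obtaining $L'$ and $B'$. Let $A$ project onto the orthogonal complement of the deleted columns. Then $\mathrm{tr}(A)\ge3d/4$ and $AW=AB'L'$.

Take $M=L'^TL'$ and $Y=AB'B'^TA$. The block matrix is a Gram matrix, $M_{jj}\le1$, and $\mathrm{tr}(Y)\le\Phi(B)$. Finally,
$$\sum_i|M_{ij}|\le\sum_k|L'_{kj}|\sum_i|L'_{ki}|\le4n/d.\qquad∎$$

Program (11) is strictly feasible: take $A=0.8I$, $M=I/2$ and $Y$ large. Solving it to additive error $\max_{i,j}W_{ij}^2\le\mathrm{OPT}(W)$ gives, in polynomial time, a feasible solution of value $v\le2\,\mathrm{OPT}(W)$.

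### 6.2 Rounding the Solution

We use a random subset of the rows of $M$ itself as intermediate queries.

**Lemma 6.2.** *Let $\tau=\min\{d,n/d\}$. In expected polynomial time, one can find an orthogonal projection $P$ of rank at least $d/2$ and a decomposition of $PW$ with average cost $O(\tau^{2/3}\log(2n))\cdot\mathrm{OPT}(W)$.*

*Proof.* Let $P$ project onto the eigenvectors of $A$ with eigenvalue at least $1/2$. The constraints on $A$ imply that $P$ has rank at least $d/2$. The block constraint gives $AW=Z_0M^{1/2}$ for some $Z_0$ with $\|Z_0\|_F^2\le v$. Inverting $A$ on the range of $P$ yields
$$PW=ZM^{1/2},\qquad\|Z\|_F^2\le4v .$$

Set
$$\lambda=\frac n{d\,\tau^{1/3}},\qquad \Lambda=4\ln(8n),\qquad \rho=\frac\Lambda\lambda .$$
If $\rho\ge1$, use NOD. Since $\|M\|\le4n/d=4\lambda\tau^{1/3}$, its cost is at most $16v\Lambda\tau^{1/3}$, which suffices.

Otherwise, form $L$ by keeping each row $M_j^T$ of $M$ independently with probability $\rho$. The matrix $L^TL+\rho\lambda^2I$ has mean $H=\rho(M^2+\lambda^2I)$. The inequality $x^2/(x^2+\lambda^2)\le x/(2\lambda)$ for $x\ge0$ gives
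$$M_j^TH^{-1}M_j=\frac1\rho\big[M^2(M^2+\lambda^2I)^{-1}\big]_{jj}\le\frac{M_{jj}}{2\rho\lambda}\le\frac1{2\Lambda}.$$
Apply (4) after conjugating by $H^{-1/2}$ and splitting the deterministic summand into small pieces. With probability at least $7/8$,
$$L^TL+\rho\lambda^2I\succeq H/2\succeq\Lambda M. \tag{12}$$
Also $\mathbb E\bar\Delta(L)\le4\rho n/d=4\Lambda\tau^{1/3}$, so $\bar\Delta(L)\le16\Lambda\tau^{1/3}$ with probability at least $3/4$. Both conditions can be checked, and we resample until they hold.

Let $F$ be the matrix obtained by stacking $L$ on $\sqrt\rho\,\lambda I$. By (12), the matrix $C=M^{1/2}(F^TF)^{-1}F^T$ satisfies $CF=M^{1/2}$ and $\|C\|^2\le1/\Lambda$. Splitting the product $PW=ZCF$ along the two blocks of $F$ gives
$$PW=BL+R,\qquad \Phi(B)\le\frac{4v}\Lambda,\qquad \|R\|_F^2\le\frac{4v\rho\lambda^2}\Lambda=4v\lambda .$$
The pair $(B,L)$ has average cost $O(v\Lambda\tau^{2/3})$. The better of NOD and NOR answers $R$ with average cost at most
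$$\min\{1,d^2/n\}\cdot4v\lambda=4v\tau^{2/3}.$$
Lemma 3.1 combines the two. ∎

### 6.3 Approximation Analysis

Algorithm 1 repeats the rounding step, first over dimensions and then over columns.

> **Algorithm 1: Approximate Workload Decomposition**
>
> 1. Let $W'$ consist of the columns of $W$ not yet settled, written in an orthonormal basis of their span.
> 2. Apply Lemma 6.2 to $W'$. Repeat on $(I-P)W'$, written in an orthonormal basis of the range of $I-P$, until nothing remains.
> 3. Combine the pieces into a decomposition $W'=BL$ by Lemma 3.1(1), using average costs.
> 4. Settle the columns on which $L$ has $\mathcal L_1$ norm at most $2\bar\Delta(L)$, and record their decomposition.
> 5. If columns remain, return to Step 1. Otherwise, combine the recorded decompositions in the original coordinates by Lemma 3.1(2).

**Theorem 6.3 (Approximation ratio).** *For every workload $W$ of rank $s$ with $n\ge2$ columns, Algorithm 1 runs in expected polynomial time and returns a decomposition of cost*
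$$O\big(\min\{s^{2/3},n^{1/3}\}\log^2n\big)\cdot\mathrm{OPT}(W).$$

*Proof.* Consider a round with $n'$ unsettled columns. The dimensions in Step 2 satisfy $d_1\le\min\{s,n'\}$ and $d_{k+1}\le d_k/2$. By Lemma 3.1, every matrix processed has optimum at most $\mathrm{OPT}(W)$.

Put $\tau_k=\min\{d_k,n'/d_k\}$. This sequence at least doubles while $d_k$ stays above $\sqrt{n'}$, and at least halves once $d_k\le\sqrt{n'}$. Therefore
$$\sum_k\tau_k^{2/9}=O\big(\min\{s,\sqrt n\}^{2/9}\big).$$
By Lemmas 6.2 and 3.1, Step 3 has average cost $O(\min\{s,\sqrt n\}^{2/3}\log n)\cdot\mathrm{OPT}(W)$.

Step 4 settles at least half of the remaining columns, at a cost of at most four times this average cost. There are at most $1+\log_2n$ rounds, and their costs add. ∎

## 7. Conclusions and Future Work

The optimization problem behind the matrix mechanism and LRM is NP-hard under $\epsilon$-differential privacy. Under randomized Almost ETH, it cannot be approximated in polynomial time within $2^{(\log m)^c}$ for any $c<1$. This separates it from its Gaussian counterpart, and implies that any efficient solver with a near-optimality guarantee must exploit structure in the workload. For arbitrary workloads, a stronger semidefinite relaxation reduces the approximation ratio from $s$ to $O(s^{2/3}\log^2n)$.

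Three questions remain. Our bounds do not determine whether ratio $s^\eta$ is achievable in polynomial time for every $\eta>0$. We have not shown that constant-factor approximation is NP-hard. Finally, our hard workloads use general weights, and it would be useful to extend the results to queries with weights in $\{0,1\}$.

## References

- S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor. 2009. The power of unentanglement. *Theory of Computing* 5.
- A. El Alaoui and M. Mahoney. 2015. Fast randomized kernel ridge regression with statistical guarantees. In *NIPS*.
- B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. 2012. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*.
- K. Bezdek and A. Litvak. 2007. On the vertex index of convex bodies. *Advances in Mathematics* 215.
- A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. 2012. Unconditional differentially private mechanisms for linear queries. In *STOC*.
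- A. Bhaskara and W. M. Tai. 2019. Approximate guarantees for dictionary learning. In *COLT*.
- I. Dinur. 2007. The PCP theorem by gap amplification. *J. ACM* 54.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC*.
- A. Edmonds, A. Nikolov, and J. Ullman. 2020. The power of factorization mechanisms in local and central differential privacy. In *STOC*.
- U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. 1996. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43.
- U. Feige and J. Kilian. 1998. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.* 57.
- M. Garey, D. Johnson, and L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1.
- M. Hardt and K. Talwar. 2010. On the geometry of differential privacy. In *STOC*.
- A. Harrow and A. Montanaro. 2013. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* 60.
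- S. Hoory, N. Linial, and A. Wigderson. 2006. Expander graphs and their applications. *Bull. AMS* 43.
- S. Hopkins and S. Tiegel. 2026. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.
- Y. Ishai, A. Sahai, and D. Wagner. 2003. Private circuits: Securing hardware against probing attacks. In *CRYPTO*.
- Karthik C. S. and D. Minzer. 2026. Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892.
- M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.
- C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. 2010. Optimizing linear counting queries under differential privacy. In *PODS*.
- P. Manurangsi. 2017. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*.
- R. McKenna, G. Miklau, M. Hay, and A. Machanavajjhala. 2021. HDMM: Optimizing error of high-dimensional statistical queries under differential privacy. arXiv:2106.12118.
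- MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. 2026. ETH is dead, long live SH. arXiv:2611.02650.
- C. Papadimitriou and M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43.
- J. Tropp. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- G. Yuan, Y. Yang, Z. Zhang, and Z. Hao. 2016. Convex optimization for linear query processing under approximate differential privacy. arXiv:1602.04302.
- G. Yuan, Z. Zhang, M. Winslett, X. Xiao, Y. Yang, and Z. Hao. 2015. Optimizing batch linear queries under exact and approximate differential privacy. arXiv:1502.07526.
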